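# Strict saddle points can attract the descent Yabe–Takano conjugate gradient methods, even with exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three descent Yabe–Takano methods of Dong, Li and He have a first-order convergence guarantee for nonconvex functions. We show that it cannot be improved to a second-order guarantee, even for almost every starting point. We construct a coercive $C^\infty$ function of two variables on which all three methods converge, from an open set of starting points, to a point whose Hessian has eigenvalues $0$ and $-1$. The line search may return the first local minimizer, or any sufficiently accurate strong Wolfe step along which the function does not exceed its current value. The singular Hessian is necessary for an infinite run in two variables with exact steps, if the free secant vector is the step or the gradient difference. With unit Wolfe steps and the published parameter values, the DYT1 method is attracted even to a nondegenerate saddle point, for a $C^2$-open set of functions of two variables.

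**Mathematics Subject Classification.** 65K05, 90C26, 90C30.

**Keywords.** Yabe–Takano conjugate gradient method, strict saddle point, exact line search, Wolfe conditions, restart.

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with $f\in C^2$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

A conjugate gradient (CG) method starts with $d_1=-g_1$ and sets $x_{k+1}=x_k+\alpha_kd_k$. The steplength $\alpha_k>0$ usually satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\rho_1\alpha_kg_k^Td_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$

with $0<\rho_1<\sigma<1$. The strong Wolfe conditions replace (1.3) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Yabe and Takano [12] combined the conjugacy condition of Dai and Liao [2] with the modified secant equation of Zhang, Deng and Chen [13]. Building on this and on Hager and Zhang [7], Dong, Li and He [6] introduced the sufficient descent methods DYT1, DYT2 and YT–HZ. Using a new restart test, they proved $\liminf\|g_k\|=0$ for smooth functions with a bounded level set, without convexity.

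For a nonconvex function, one also wants to know what kind of stationary point is found. A stationary point is a *strict saddle point* if its Hessian has a negative eigenvalue. Gradient descent with a small constant step avoids such points from almost every start, whether or not they are isolated or nondegenerate (Lee *et al.* [8]). Related theorems hold for momentum methods with prescribed coefficients [5, 10], and for gradient descent with a modified Armijo search (Muşat and Boumal [9]). Known exceptions for gradient descent use a function that is not $C^2$ [3], or a special steplength that maps an open set exactly onto the saddle point [9, Remark 6].

For CG and quasi-Newton methods, Powell [11], Dai [1] and Diao [4] gave examples in which the gradients stay away from zero. We borrow their technique of prescribing the iterates and then fitting a function. Their examples do not address which limits occur when a method does converge.

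Our purpose is to show that the methods of [6] do not avoid strict saddle points. To our knowledge, the literature has no earlier example of a smooth strict saddle point that attracts an open set of infinite CG runs under exact line searches.

Section 2 recalls the methods and finds necessary conditions for attraction in two variables. Section 3 gives the main example. Section 4 treats other methods and another secant vector. Section 5 gives an example with the parameter values tested in [6], and Section 6 concludes.

## 2. Motivation and properties

Let $\rho>0$, let $u_k$ be any vector with $s_k^Tu_k\ne0$, and put

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \lambda_k=y_k+\rho\frac{\max\{0,\theta_k\}}{s_k^Tu_k}u_k. \tag{2.1}$$

The three directions of [6] have the common form

$$d_{k+1}=-g_{k+1}+\left(\frac{g_{k+1}^T\lambda_k-\zeta t_k\|\lambda_k\|^2}{s_k^T\lambda_k}-\xi t_k\right)s_k-\nu t_k\lambda_k,\qquad t_k=\frac{g_{k+1}^Ts_k}{s_k^T\lambda_k}. \tag{2.2}$$

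The parameters are:

- DYT1: $\nu=1$, $\xi>0$, $\zeta=0$.
- DYT2: $\nu=1$, $\xi=0$, $\zeta>0$.
- YT–HZ: $\nu=0$, $\xi=0$, $\zeta>1/4$.

Each method *restarts*, that is, uses $d_{k+1}=-g_{k+1}$ instead, when

$$\|d_k\|\max\left\{\|\lambda_k\|,\ \xi|g_{k+1}^Ts_k|/\|g_{k+1}\|\right\}\ge\mu, \tag{2.3}$$

where $\mu>0$ is a constant.

We call a run *infinite* if $g_k\ne0$ for all $k$. We call a step *exact* if $g_{k+1}^Td_k=0$ and $f_{k+1}<f_k$. After an exact step, (2.2) gives

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T\lambda_k}{s_k^T\lambda_k}s_k,\qquad d_{k+1}^T\lambda_k=0,\qquad g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2. \tag{2.4}$$

Integration by parts shows that, for every matrix $A$,

$$\theta_k=\int_0^1(6\tau-3)\,s_k^T\big(\nabla^2f(x_k+\tau s_k)-A\big)s_k\,d\tau. \tag{2.5}$$

The following lemma will be used to start prescribed sequences.

**Lemma 2.1.** *Let $g_2$ and $v$ be nonzero and orthogonal. Suppose that $g_1=-\|g_2\|^2v/\|v\|^2$ and $\lambda_1=y_1$. Then $g_2^Td_1=0$, and (2.2) gives $d_2=-g_2+v$.*

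*Proof.* Since $d_1=-g_1$ is orthogonal to $g_2$, we have $d_2=-g_2+\|g_2\|^2d_1/\|d_1\|^2=-g_2+v$. ∎

The next theorem tells us where to look for an example.

**Theorem 2.2.** *Let $f\in C^2(\mathbb R^2)$. Consider an infinite run with exact steps and $u_k\in\{s_k,y_k\}$, in which restarts may be made at arbitrary iterations. If it converges to a strict saddle point, then the Hessian there is singular and only finitely many restarts occur.*

*Proof.* Let the limit be $0$, with $f(0)=0$ and Hessian $A$. Put $e_k=s_k/\|s_k\|$. Then

$$g_k=Ax_k+o(\|x_k\|),\qquad y_k=As_k+o(\|s_k\|).$$

Since $s_k^Ty_k>0$ and $f_k>0$, every cluster point $v$ of $\{e_k\}$ or of $\{x_k/\|x_k\|\}$ satisfies $v^TAv\ge0$. Hence $A$ is not negative definite.

If $A$ is singular, the cluster points of $\{e_k\}$ lie on the line $\ker A$. A restart makes $e_{k+1}\perp e_k$, so there are only finitely many restarts.

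It remains to exclude $\det A<0$. In that case, unit vectors $v,w$ satisfy

$$v^TAv\ge0,\quad w^TAw\ge0,\quad v^TAw=0\quad\Longrightarrow\quad v=\pm w, \tag{2.6}$$

because $(v^TAv)(w^TAw)-(v^TAw)^2=\det(v,w)^2\det A$. From $g_{k+1}^Te_k=0$ and (2.6), we obtain signs $\epsilon_k=\pm1$ such that

$$x_{k+1}/\|x_{k+1}\|=\epsilon_ke_k+o(1). \tag{2.7}$$

Suppose first that $d_{k+1}$ is a restart direction. Then $e_{k+1}\perp e_k$, so $e_k^Tx_{k+2}=e_k^Tx_{k+1}$. By (2.7), the left side is $o(\|x_{k+2}\|)$ and the right side has modulus $(1+o(1))\|x_{k+1}\|$. Thus $\|x_{k+2}\|>\|x_{k+1}\|$ if $k$ is large.

Otherwise (2.4) holds. By (2.1) and (2.5), $\lambda_k$ is a positive multiple of $Ae_k+o(1)$. Therefore (2.6) gives $e_{k+1}=\pm e_k+o(1)$, where the sign is that of

$$e_k^Td_{k+1}=g_{k+1}^T\lambda_k/e_k^T\lambda_k .$$

The denominator is positive, and the numerator is a positive multiple of $\epsilon_k\|Ae_k\|^2+o(1)$. The sign is thus $\epsilon_k$. By (2.7), $x_{k+1}^Te_{k+1}>0$, and again $\|x_{k+2}\|>\|x_{k+1}\|$.

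Hence $\|x_k\|$ eventually increases, which contradicts $x_k\to0$. ∎

So, in two variables and with exact steps, steepest descent can reach a strict saddle point only by landing on it. The same holds for these CG methods if they are restarted periodically. The test (2.3), however, has a fixed threshold and may never be met. The next section exploits this.

## 3. Convergence to a strict saddle point

We call a step *$\sigma$-accurate* if

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|\qquad\text{and}\qquad f(x_k+\alpha d_k)\le f_k\quad(0\le\alpha\le\alpha_k). \tag{3.1}$$

We first build a self-similar model with a stable zigzag orbit. We then compress that orbit into a neighbourhood of a saddle point.

**Lemma 3.1.** *There are $c,h\in C^\infty(\mathbb R)$ with $c(r+7)=c(r)/2$ and $h(r+7)=h(r)/6$ for which*

$$F(r,z)=c(r)z+h(r),\qquad \phi_0(r)=F(r,15-2r),\qquad \phi_1(r)=F(r,2r-9)$$

*have the following properties.*

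1. *$c(r)=1+r$ near $0$, $c(r)=3-r$ near $3$, and $c(r)=-1$ near $6$.*
2. *$\phi_0'(r)=-8-4r$ near $0$, $\phi_0'(3)=-4$, and $\phi_0'(r)=4(r-6)$ near $6$.*
3. *$\phi_1'(r)=4(r-6)-4$ near $6$, and $\phi_1'(r)=2(r-7)$ near $7$.*
4. *$\phi_0'<0$ on $[0,6)$ and $\phi_1'<0$ on $[6,7)$.*
5. *$\phi_0(0)-\phi_0(6)=16$, $\phi_0(3)-\phi_0(6)=4$, and $\phi_1(6)-\phi_1(7)=4/3$.*
6. *$\phi_0'>0$ on $(6,13/2]$ and $\phi_1'>0$ on $(7,15/2]$. Moreover $\phi_0(13/2)>\phi_0(0)$ and $\phi_1(15/2)>\phi_1(6)$.*

*Proof.* Let $P(r)=15-2r$ on $[0,6]$ and $P(r)=2r-9$ on $[6,7]$. The rule $P(r+7)=P(r)/3$ extends $P$ continuously to $\mathbb R$.

Choose a continuous function $\Phi$ on $[0,7]$, smooth on $[0,6]$ and on $[6,7]$, whose two pieces satisfy 2–5 on these intervals in place of $\phi_0$ and $\phi_1$. This only requires a negative derivative with prescribed local values and prescribed negative integrals. The total decrease is $52/3$. Taking $\Phi(0)=104/5$, we can extend $\Phi$ continuously by $\Phi(r+7)=\Phi(r)/6$.

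Take a smooth $c$ with $c(r+7)=c(r)/2$ and property 1, and set $h=\Phi-cP$. Near $0$, the right-hand and left-hand formulas for $h$ differ by

$$(-8r-2r^2)-6r^2+8r(1+r)=0.$$

Near $6$, they differ by $-4(r-6)+4(r-6)=0$. Hence $h$ is smooth. Since $F=\Phi+c\,(z-P)$, properties 2–5 hold.

Finally,

$$\phi_0=\Phi-4(r-6)c\ \text{ on }[6,13/2],\qquad \phi_1=\Phi+\tfrac83(r-7)c\ \text{ on }[7,15/2].$$

Both derivatives are positive just to the right of the left endpoints. Continue $\phi_0$ and $\phi_1$ from there so that property 6 holds, and solve these two identities for $c$. This prescribes $c$ on $[6,13/2]$ and $[0,1/2]$, consistently with property 1. ∎

A *state* $w=(r,z,b)$ consists of the point $(r,z)$ and the ray from it in the direction $(1,b)$. Put $L(\tau)=z+b(\tau-r)$ and $\phi_w(\tau)=F(\tau,L(\tau))$. Let $r^+$ be the first zero of $\phi_w'$ after $r$, and define

$$T(w)=\left(r^+,\ L(r^+),\ b+\frac{\phi_w'(r)}{c(r^+)-c(r)}\right),\qquad R(r,z,b)=(r-7,3z,3b).$$

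We shall use the states

$$w_0=(0,15,-2),\qquad w_1=(6,3,2),\qquad w_*=(3,9,-2).$$

Associate with them $\bar r=13/2,\ 15/2,\ 13/2$, respectively. Let $N$ be a union of small disjoint closed balls around these states. By Lemma 3.1 and the implicit function theorem, we may assume that $T$ is smooth on $N$ and that each $w\in N$ satisfies:

- (a) $r^+$ is the only zero of $\phi_w'$ in $[r,\bar r]$, $\phi_w'(r)<0<\phi_w''(r^+)$, and $\phi_w(\bar r)>\phi_w(r)$;
- (b) $\dfrac14<\dfrac{\phi_w(r)-\phi_w(r^+)}{|\phi_w'(r)|(r^+-r)}<\dfrac12$;
- (c) $c(r^+)\big(c(r^+)-c(r)\big)>0$.

At each of the three centres, the ratio in (b) equals $1/3$.

The data of Lemma 3.1 were chosen to make the linearized return map nilpotent, as in deadbeat control.

**Lemma 3.2.** *The map $Q=R\circ T\circ T$ satisfies $Q(w_0)=Q(w_*)=w_0$, and $DQ(w_0)$ is nilpotent.*

*Proof.* Note that $c(7)=c'(7)=1/2$. Substitution gives $T(w_0)=T(w_*)=w_1$ and $T(w_1)=(7,5,-2/3)$, which $R$ maps to $w_0$.

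Write $p=\phi_w'(r)$, $\Gamma=c(r^+)-c(r)$ and $\delta L(\tau)=\delta z-b\,\delta r+(\tau-r)\delta b$. Differentiating $\phi_w'=c'L+cb+h'$ and the definition of $T$ gives

$$\begin{aligned}
\delta r^+&=-\big(c'(r^+)\delta L(r^+)+c(r^+)\delta b\big)/\phi_w''(r^+),\\
\delta z^+&=\delta L(r^+)+b\,\delta r^+,\\
\delta p&=\phi_w''(r)\delta r+c'(r)\delta L(r)+c(r)\delta b,\\
\delta b^+&=\delta b+\delta p/\Gamma-p\big(c'(r^+)\delta r^+-c'(r)\delta r\big)/\Gamma^2 .
\end{aligned}$$

Therefore

$$DT(w_0)=\begin{pmatrix}0&0&\frac14\\[2pt]2&1&\frac{11}2\\[2pt]-1&-\frac12&\frac12\end{pmatrix},\qquad
DT(w_1)=\begin{pmatrix}\frac12&-\frac14&-\frac12\\[2pt]-1&\frac12&0\\[2pt]\frac{28}9&-\frac29&-\frac19\end{pmatrix},$$

$$DQ(w_0)=\operatorname{diag}(1,3,3)\,DT(w_1)\,DT(w_0)=\begin{pmatrix}0&0&-\frac32\\[2pt]3&\frac32&\frac{15}2\\[2pt]-1&-\frac12&-\frac32\end{pmatrix}.$$

The last matrix has trace $0$ and determinant $0$. Its principal minors of order two are $0$, $-3/2$ and $3/2$, whose sum is $0$. All its eigenvalues therefore vanish. ∎

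Now write $x=(X,Y)$ and define

$$f_*(X,Y)=-\frac12Y^2+\begin{cases}F(-1/X,\,Y),&X<0,\\ 0,&X\ge0.\end{cases} \tag{3.2}$$

The functions $c$, $h$ and all their derivatives decay exponentially as $r\to\infty$. Hence $f_*\in C^\infty(\mathbb R^2)$, with $\nabla f_*(0)=0$ and $\nabla^2f_*(0)=\operatorname{diag}(0,-1)$.

**Assumption 3.3.** The function $f$ is in $C^2(\mathbb R^2)$, and $f-f_*$ and its derivatives up to order two are $O(e^{-1/\|x\|})$ as $x\to0$.

This places no restriction on $f$ away from the origin. For example, $f$ may be a $C^\infty$ function equal to $f_*$ near $0$ and to $\|x\|^2$ far away. Such an $f$ is coercive and has a Lipschitz gradient.

For $j\ge1$, *chart $j$* is the affine coordinate system

$$x=\big(-1/(7j),\,0\big)+M_j(r,z),\qquad M_j=\operatorname{diag}\big((7j)^{-2},\,3^{-j}\big).$$

Put $F_j(r,z)=6^jf(x)$. When $f=f_*$ and $r<7j$,

$$F_j(r,z)=F\!\left(\frac r{1-r/(7j)},\,z\right)-\frac12\Big(\frac23\Big)^jz^2 .$$

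On compact sets, the error permitted by Assumption 3.3 adds $O(6^je^{-7j})$ in the $C^2$ norm. Thus

$$F_j\to F\quad\text{in }C^2\text{ on compact sets}. \tag{3.3}$$

If $d_k$ has positive first component, the pair $(x_k,d_k)$ determines a state in each chart. Passing from chart $j$ to chart $j+1$ maps $(r,z,b)$ to $(a^2r-7a,\ 3z,\ 3b/a^2)$, where $a=1+1/j$. This map tends to $R$ uniformly on compact sets.

**Lemma 3.4.** *Let Assumption 3.3 hold, and fix one of the methods and its parameters. There is a constant $C$ such that, for each $\delta>0$, there are $\sigma_0>0$ and $j_0$ with the following property.*

*Suppose that $j\ge j_0$, that $(x_k,d_k)$ has state $w\in N$ in chart $j$, and that $\|d_k\|\le C(3/2)^j$. Then the first local minimizer along the ray exists and gives a $\sigma_0$-accurate step. For every $\sigma_0$-accurate step:*

- *(1.2) holds with $\rho_1=1/4$;*
- *$\lambda_k=y_k$, $g_{k+1}^Ty_k>0$, and no restart occurs;*
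- *the new state in chart $j$ is within $\delta$ of $T(w)$, and $\|d_{k+1}\|\le C(3/2)^j$.*

*Proof.* All limits below are taken as $j\to\infty$ and $\sigma_0\to0$. They are uniform in $w\in N$ and in the choice of step.

By (3.3), the restriction of $F_j$ to the ray also has property (a) for large $j$. This proves the assertion about the first local minimizer. It also shows, by the second condition in (3.1), that every accurate step ends before $\bar r$. The first condition in (3.1) then forces the abscissa of the endpoint to tend to $r^+$.

Property (b) now gives (1.2) with $\rho_1=1/4$. It also gives

$$6^j\theta_k\to6\big(\phi_w(r)-\phi_w(r^+)\big)-3|\phi_w'(r)|(r^+-r)<0.$$

Hence $\lambda_k=y_k$ for every $u_k$, and $|t_k|\le\sigma_0/(1-\sigma_0)$.

In the chart, the step, the new gradient and the gradient difference are

$$\hat s=M_j^{-1}s_k,\qquad \hat g=6^jM_jg_{k+1},\qquad \hat y=6^jM_jy_k.$$

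Put $E_j=9^{-j}M_j^{-2}$, so that $E_j\to\operatorname{diag}(0,1)$. Formula (2.2) becomes

$$\Big(\frac23\Big)^jM_j^{-1}d_{k+1}=-E_j\hat g+\left(\frac{\hat g^TE_j\hat y-\zeta t_k\,\hat y^TE_j\hat y}{\hat s^T\hat y}-\Big(\frac23\Big)^j\xi t_k\right)\hat s-\nu t_kE_j\hat y .$$

The right side tends to

$$-\big(0,\,c(r^+)\big)+\frac{c(r^+)\big(c(r^+)-c(r)\big)}{-\phi_w'(r)}\,(1,b). \tag{3.4}$$

By (c), this vector has positive first component. Its slope is the third component of $T(w)$, so the new state tends to $T(w)$. Property (c) also gives $g_{k+1}^Ty_k=4^{-j}\hat g^TE_j\hat y>0$.

Choose $C$ larger than the maximum norm of (3.4) over $N$. Since $\|M_j\|\le1$, we obtain $\|d_{k+1}\|\le C(3/2)^j$.

Finally, $\|y_k\|=O(2^{-j})$, $|g_{k+1}^Ts_k|=O(6^{-j})$, and $2^j\|g_{k+1}\|\to|c(r^+)|>0$. The left side of (2.3) is therefore $O((3/4)^j)$, and no restart occurs. ∎

We can now prove the main result.

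**Theorem 3.5.** *Let $f$ satisfy Assumption 3.3. For each of DYT1, DYT2 and YT–HZ, and for all values of its parameters, there are $\sigma_0>0$ and an open set $U$ with $0\in\overline U$ for which the following holds.*

*Every run with $x_1\in U$, $d_1=-g_1$, arbitrary vectors $u_k$ and $\sigma_0$-accurate steps is infinite and converges to the strict saddle point $0$. Its steps satisfy the strong Wolfe conditions for $\rho_1\le1/4$ and $\sigma\ge\sigma_0$. The first local minimizer along the ray is always an admissible choice.*

*Proof.* By Lemma 3.2, there is a norm on $\mathbb R^3$ in which $\|DQ(w_0)\|\le1/4$. Choose a closed ball $V\subset N$ of small radius $\varrho$ about $w_0$, and a small closed ball $V_*\subset N$ about $w_*$, such that

$$T(w)\in\operatorname{int}N,\qquad \|Q(w)-w_0\|\le\varrho/2\qquad(w\in V\cup V_*).$$

Take $\delta$ small and $j_0$ large. Apply Lemma 3.4 twice and then change charts. If $j\ge j_0$, the state in chart $j$ lies in $V\cup V_*$, and $\|d_k\|\le C(3/2)^j$, then two steps later the state in chart $j+1$ lies in $V$. The bound on the direction is preserved as well.

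By induction, the run passes through all later charts with bounded coordinates. It is therefore infinite and converges to $0$.

It remains to find starting points. At the point $(r,15-2r)$ of chart $j$, write $\nabla F_j=(G_1,G_2)$ and $E_j=\operatorname{diag}(\varepsilon_j,1)$. In this chart, the direction $-\nabla f$ is a positive multiple of $-(\varepsilon_jG_1,G_2)$.

Near $r=3$, the function $G_2+2\varepsilon_jG_1$ tends uniformly to $c(r)=3-r$. For large $j$, it therefore has a zero $r_j$, with $r_j\to3$. At this zero, the direction is a positive multiple of $-G_1(1,-2)$, and

$$G_1\to\partial_rF(3,9)=\phi_0'(3)+2c(3)=-4.$$

The steepest descent state there is thus $(r_j,15-2r_j,-2)$, which lies in $\operatorname{int}V_*$ for large $j$. By continuity, the state also lies in $V_*$ for all $x_1$ in a small open neighbourhood $U_j$ of this point. The bound on $d_1$ holds because the gradient is bounded near $0$. Let $U$ be the union of the sets $U_j$ for large $j$. ∎

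## 4. Extension to other methods and secant vectors

As Powell observed [11], many methods coincide in two variables under exact line searches. The example therefore applies to them too.

**Corollary 4.1.** *Let $f$ satisfy Assumption 3.3, and let each step end at the first local minimizer along its ray. The following methods converge to the strict saddle point $0$ from a nonempty open set of starting points:*

- *the Hestenes–Stiefel, Polak–Ribière–Polyak, Dai–Liao and Hager–Zhang methods without restarts, with or without truncation of negative CG parameters;*
- *the BFGS and DFP methods started with the identity matrix.*

*Proof.* Exact steps give $d_k^Ty_k=\|g_k\|^2$. All the listed CG parameters then equal $g_{k+1}^Ty_k/d_k^Ty_k$, which is positive by Lemma 3.4. Their directions are those of (2.4) with $\lambda_k=y_k$.

For BFGS and DFP, the inverse Hessian approximation $H_{k+1}$ is positive definite and satisfies $H_{k+1}y_k=s_k$. Thus $-H_{k+1}g_{k+1}$ is a descent direction orthogonal to $y_k$. In the plane, there is only one such ray.

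By induction, all these methods produce the iterates of Theorem 3.5. ∎

The convergence theory of [6] does not depend on $u_k$. Theorem 2.2 does: with another choice of $u_k$, the Yabe–Takano correction permits convergence to a nondegenerate saddle point. The next result concerns a single run, whose exact steps need not be first minimizers.

**Proposition 4.2.** *Let $\rho,\mu>0$ and $u_k=g_k$. There are $f\in C^3(\mathbb R^2)$ and an infinite run of the three methods, with exact steps satisfying (1.2) for $\rho_1\le1/2$, that converges to a saddle point with Hessian eigenvalues $\pm1$.*

*Proof.* For an exact step and any $m_k\ge1$, the decrease

$$f_k-f_{k+1}=\Big(\frac12+\frac{m_k-1}{6\rho}\Big)|g_k^Ts_k| \tag{4.1}$$

makes $\lambda_k=g_{k+1}-m_kg_k$. Put

$$(X_0,X_1,X_2)=(1,9,10),\qquad (m_0,m_1,m_2)=\big(1,\tfrac{380}{207},1\big),\qquad (\Delta_0,\Delta_1,\Delta_2)=\big(-1,-\tfrac18,\tfrac{19}{60}\big).$$

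Extend these sequences by $X_{k+3}=X_k/2$, $m_{k+3}=m_k$ and $\Delta_{k+3}=\Delta_k/3$. Checking $k=0,1,2$ shows that, for all $k$,

$$(X_{k+1}-m_kX_k)\Delta_{k+1}=m_kX_k\Delta_k,\qquad \Delta_k(X_{k+1}-X_k)<0. \tag{4.2}$$

Define

$$b_k=-\sum_{i>k}\Delta_i,\qquad Y_k=-\sum_{i\ge k}b_i(X_{i+1}-X_i),\qquad x_k=(X_k,Y_k),\qquad g_k=X_k(-b_{k-1},1).$$

Then $s_k=(X_{k+1}-X_k)(1,b_k)$, so $g_{k+1}^Ts_k=0$. By (4.2), $g_k^Ts_k<0$ and $(g_{k+1}-m_kg_k)^Ts_{k+1}=0$. Define $f_k$ by (4.1) and $f_k\to0$. These data obey (2.4), with $d_k=\|g_k\|^2s_k/|g_k^Ts_k|$. They also satisfy $Y_{k+3}=Y_k/6$ and $f_{k+3}=f_k/12$.

No quotient of two of the numbers $1,9,10$ is a power of $2$. We can therefore choose $H\in C^\infty(0,\infty)$ with

$$H(X/2)=H(X)/12,\qquad H(X_k)=f_k-X_kY_k,\qquad H'(X_k)=-X_kb_{k-1}-Y_k.$$

Set $H=0$ on $(-\infty,0]$. Since $12>2^3$, we have $H\in C^3(\mathbb R)$. The function $f=XY+H(X)$ interpolates the data, and its Hessian at $0$ has eigenvalues $\pm1$.

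The norms $\|d_k\|$ have order $(3/2)^{k/3}$, while $\|g_k\|$ and $\|\lambda_k\|$ are $O(2^{-k/3})$. Hence (2.3) fails for large $k$.

Fix a large $K$. Then $d_K=-g_K+v$ with $0\ne v\perp g_K$. Choose a starting point $x_K-av$, with $a>0$, outside the closure of $\{x_k\}$. Modify $f$ near that point to have the gradient prescribed by Lemma 2.1 and the value prescribed by (4.1) with $m=1$. This gradient has norm $\|g_K\|^2/\|v\|$, which tends to $0$ as $K\to\infty$, so the first step causes no restart. The run then follows $x_K,x_{K+1},\dots$ ∎

## 5. An example with the tested parameter values

The experiments in [6] run DYT1 with $\xi=0.1$, $u_k=s_k$, $\rho=10^{-6}$, $\mu=10^{20}$, $\rho_1=10^{-4}$ and $\sigma=0.9$. The next theorem includes these values. It applies to every line search that accepts the unit step whenever that step satisfies the strong Wolfe conditions.

**Theorem 5.1.** *Consider DYT1 with $\xi=1/10$, $u_k=s_k$, $\rho,\mu>0$, $\rho_1\le1/4$ and $\sigma\ge9/10$. There are a coercive $f\in C^\infty(\mathbb R^2)$, a closed disc $K$, a nonempty open set $U$ and $\varepsilon>0$ with the following property.*

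*If $\tilde f\in C^2(\mathbb R^2)$, $\|\tilde f-f\|_{C^2(K)}\le\varepsilon$ and $x_1\in U$, then the unit step satisfies the strong Wolfe conditions for $\tilde f$ at every iteration. The resulting run converges to a stationary point of $\tilde f$ with a nonsingular indefinite Hessian. Some of these functions $\tilde f$ are coercive polynomials.*

*Proof.* **Step 1: a stable orbit of a quadratic.** Let $q(X,Y)=(X^2-9Y^2)/80$, with Hessian $A$. Suppose that $x_k=X(1,Z/3)$ and that $s_{k-1}$ is parallel to $(1,W/3)$. For $q$ we have $\lambda_{k-1}=As_{k-1}$, and (2.2) gives

$$d_k=\frac X{40(1-W^2)}\Big(-(5-W^2-14ZW),\ \tfrac13(9Z+6W-5ZW^2)\Big).$$

A unit step replaces $(Z,W)$ by

$$\Psi(Z,W)=\left(\frac{49Z+6W-45ZW^2}{35-39W^2+14ZW},\ -\frac{9Z+6W-5ZW^2}{5-W^2-14ZW}\right).$$

Let $Z_*=1/\sqrt{231}$ and $p_*=(Z_*,-9Z_*)$. At $p_*$, the two denominators equal $4800/231$ and $1200/231$, and

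$$\Psi(p_*)=-p_*,\qquad D\Psi(p_*)=\begin{pmatrix}629/400&91/150\\-117/50&-63/50\end{pmatrix}.$$

This matrix has trace $5/16$ and determinant $-2247/4000$. Its characteristic polynomial is negative at $0$ and positive at $\pm1$, so both eigenvalues lie in $(-1,1)$.

The map $\Psi$ is odd. Hence $p_*$ has arbitrarily small compact neighbourhoods $V$ such that $\Psi$ maps $V\cup(-V)$ into its interior.

At $p_*$ we have $g_k=X(1,-3Z_*)/40$ and $d_k=-X(1,3Z_*)/5$. Along the orbit $\pm p_*$,

$$\frac{X_{k+1}}{X_k}=\frac45,\qquad \frac{g_{k+1}^Td_k}{g_k^Td_k}=\frac{32}{37}<\frac9{10},\qquad \frac{f_{k+1}-f_k}{g_k^Td_k}=\frac{69}{74}. \tag{5.1}$$

Label such an orbit $x_9,x_{10},\dots$, beginning at $p_*$ with $X>0$.

**Step 2: reaching the orbit from a steepest descent start.** Say that a pair $(g,d)$ has *type* $(S,\omega)$ if $d=-Sg+v$, where $v\perp g$ and $\|v\|=\omega\|g\|>0$. The pair $(g_9,d_9)$ has $S=37/5$ and $\omega^2=231/25$.

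For a pair with $S>1$ and a number $\kappa>1$, define a predecessor by

$$g'=\frac{\kappa g-v}{\kappa-1},\qquad d'=-\frac{10(S-1)}{\kappa-1}\,g. \tag{5.2}$$

Substituting $s=d'$ and $\lambda=g-g'$ in (2.2) gives $t=1-\kappa$ and returns the direction $d$. Also $g^Td'/g'^Td'=1-1/\kappa$. The predecessor has type $(S',\omega')$, where

$$\kappa+\frac{\omega^2}\kappa=\frac{10(S-1)}{S'},\qquad \omega'=\frac{S'\omega}\kappa. \tag{5.3}$$

Starting from $(g_9,d_9)$, prescribe $S'=7,6,\dots,1$ in turn. The right side of the first equation in (5.3) is $64/7$ at the first stage and $10$ afterwards. If $0<\omega^2\le231/25$, its left side is below $9$ at $\kappa=37/5$ and above $10$ at $\kappa=10$. So there is a solution $\kappa\in(37/5,10)$, and $0<\omega'<\omega$.

This defines $(g_k,d_k)$ for $k=8,\dots,2$. Since the last pair has $S=1$, Lemma 2.1 supplies $g_1$ and $d_1=-g_1$. For $k=8,\dots,1$, put

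$$x_k=x_{k+1}-d_k,\qquad f_k=f_{k+1}-\tfrac13g_k^Td_k,\qquad\text{with } f_9=q(x_9).$$

These steps satisfy $0\le g_{k+1}^Td_k/g_k^Td_k<9/10$. Hence the strong Wolfe conditions hold strictly, and $\theta_k=g_k^Td_k+3g_{k+1}^Td_k<0$. In particular, $\lambda_k=y_k$.

We check that the points are distinct. By (5.2),

$$(\kappa-1)(-g')=(\kappa-S)(-g)+d,\qquad \kappa>S.$$

So $-g_2$ and all $d_k$ with $k\ge2$ lie in the acute cone spanned by $(-1,\pm3Z_*)$. Therefore $g_2^Tx_k$ decreases strictly to $0$ for $k\ge2$. Moreover $g_2^Tx_1=g_2^Tx_2$ and $x_1\ne x_2$. The points $x_k$ are thus distinct and nonzero.

Modify $q$ in small disjoint discs about $x_1,\dots,x_8$ to take the prescribed values and gradients. Choose these discs to avoid the origin and the later iterates. Let $K$ be a large disc about $0$ containing the whole construction in its interior, and make the function coercive by a change outside $K$. Call the result $f$.

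The left side of (2.3) is bounded along the run and scales as $X_9^2$. We take $X_9$ so small that no restart occurs.

**Step 3: perturbation.** For small $\varepsilon$, the function $\tilde f$ has a stationary point $\tilde x=O(\varepsilon)$ with a nonsingular indefinite Hessian. On a disc of fixed radius about $\tilde x$, we have $\nabla^2\tilde f=A+O(\varepsilon)$. With (2.5), this gives

$$g_k=A(x_k-\tilde x)+O(\varepsilon\|x_k-\tilde x\|),\qquad \lambda_{k-1}=As_{k-1}+O(\varepsilon\|s_{k-1}\|).$$

Define $X$ and $Z$ from $x_k-\tilde x$, and suppose that $(Z,W)\in V\cup(-V)$ with $V$ small. For the quadratic, the quotients $s_{k-1}^TAs_{k-1}/\|s_{k-1}\|^2$ and $-g_k^Td_k/X^2$ are bounded away from zero on this set. Formula (2.2) is linear in the new gradient and homogeneous of degree zero in $(s,\lambda)$.

Consequently, the next pair $(Z,W)$ and the three ratios in (5.1) differ from their values for $q$ by $O(\varepsilon)$, uniformly. For small $V$ and $\varepsilon$:

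- the unit step satisfies the strong Wolfe conditions;
- the next pair lies in $V\cup(-V)$;
- $X$ is multiplied by a number in $(0.7,0.9)$.

No restart occurs if $x_{k-1}$ and $x_k$ are close enough to $\tilde x$. By induction, a run that reaches this situation converges to $\tilde x$.

The run constructed in Step 2 reaches this situation after finitely many steps, with all the required inequalities strict. By continuity, so does every run with a nearby starting point, provided $\varepsilon$ is small.

Finally, approximate $f$ in $C^2(K)$ by a polynomial and add $\big(\|x\|/(2R_K)\big)^{2m}$, where $R_K$ is the radius of $K$. For large $m$, the result is a coercive polynomial within $\varepsilon$ of $f$. ∎

## 6. Conclusion

The convergence theorems for DYT1, DYT2 and YT–HZ cannot be strengthened to almost sure avoidance of strict saddle points, even with exact line searches. In two variables, with exact steps and $u_k\in\{s_k,y_k\}$, an infinite run can converge to a singular strict saddle point but not to a nondegenerate one. In that setting, adding periodic restarts to the test (2.3) excludes both. With unit Wolfe steps, DYT1 can be attracted to a nondegenerate saddle point of a polynomial.

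The examples have limitations. The function (3.2) is not analytic, and its saddle point is not isolated. Theorem 3.5 gives no explicit value of $\sigma_0$, and it does not cover searches that pass over higher function values, such as global minimization along the ray. We have not settled whether exact searches admit an analytic example, or whether Theorem 5.1 extends to DYT2 and YT–HZ.
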